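# An approximation scheme for the constant cost dynamic lot size model with one warehouse and many retailers

Claude

*Autonomous unpublished manuscript*

**Abstract:** The uncapacitated dynamic lot size model with one warehouse, $N$ retailers and $T$ periods is studied. The demand is deterministic and arbitrary. The set-up costs and the linear holding costs may depend on the facility but not on the period. The joint replenishment problem with such costs is a special case. First, a polynomial time approximation scheme is given: for every fixed $\varepsilon>0$, a solution within a factor $1+\varepsilon$ of the optimum is found in time linear in $N$ and polynomial in $T$. One run serves all values of the warehouse set-up cost. Secondly, it is proved that distribution trees with three levels and costs of the same kind have no such scheme unless P = NP.

**Keywords:** Inventory, joint replenishment, dynamic programming, approximation schemes

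## 1. Introduction

The dynamic lot size model of Wagner and Whitin [17] is easy to solve for one item, but it is often needed as a part of a larger system. Richter [14] determined ranges of constant set-up and holding costs in which a solution remains valid, and van Hoesel and Wagelmans [16] showed how to list the ranges of all optimal solutions. One of Richter's motives was that decomposition methods for multi-stage systems, such as that of Kalymon [9], solve the single-item model repeatedly with changed inputs. He suggested that knowledge about stability could accelerate these methods.

The input which links a retailer to its supplier is the set of periods in which the supplier orders. This paper studies the stability of the constant cost model with respect to that input. It turns out that, up to a small relative error, the costs of any number of retailers can be accumulated from period to period while only $O(\log T)$ bits about the supplier's past orders are kept. This gives a polynomial time approximation scheme for the one-warehouse multi-retailer problem and for the joint replenishment problem, both with constant set-up costs, constant linear holding costs and arbitrary demand. It is also shown that with a third level no such scheme exists unless P = NP.

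Both two-level problems are NP-hard [2]. For joint replenishment the approximation ratio was brought from 3 [8] to 2 [10] and then to 1.791 [3], and a ratio of 1.8 is known for one warehouse and many retailers [11]. The last three results allow more general holding costs, for which an approximation scheme is excluded unless P = NP [12]. For constant costs and arbitrary demand no better ratios seem to be known. Arbitrarily good solutions of the uncapacitated joint replenishment problem have been obtained when the demand is constant in time [13,15], or when demands and costs stay between fixed bounds [6]. No assumption on the demand is made here. The degree of the polynomial grows very quickly with $1/\varepsilon$, so the scheme settles a question of complexity and is not meant for computation.

Three known ideas are used. Cutting the horizon at the price of one set-up goes back to [4,6]. Remembering the distant past with decreasing resolution is the idea of exponential histograms [5]. The averaging in Lemma 1 is a form of the shifting technique [7].

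## 2. The two-level lot size problem

Let facility $0$ be the warehouse and let $i=1,\dots,N$ be the retailers. Facility $i$ has a set-up cost $c_i>0$ and a holding cost $h_i>0$ per unit and period. Retailer $i$ must meet the demand $d_{it}\ge0$ in period $t=1,\dots,T$, where $T\ge2$. With orders $x_{it}$ and stocks $y_{it}$ the model is

$$\sum_{i=0}^N\sum_{t=1}^T\,(c_i\operatorname{sign}x_{it}+h_iy_{it})\to\min, \tag{1}$$

$$y_{0t}=y_{0,t-1}+x_{0t}-\sum_{i\ge1}x_{it},\qquad y_{it}=y_{i,t-1}+x_{it}-d_{it}\quad(i\ge1), \tag{2}$$

$$x_{it}\ge0,\quad y_{it}\ge0,\quad y_{i0}=y_{iT}=0. \tag{3}$$

If $y_{0t}=0$ is required for all $t$, this is the joint replenishment problem with joint set-up cost $c_0$.

Retailers without demand and initial periods without demand can be deleted. The warehouse then orders in period 1. A set $S$ of periods containing 1 will be called a *calendar*. For any set $X$ of periods, $X(t)$ denotes the largest element of $X$ not exceeding $t$.

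Once the calendar $S$ of warehouse orders is fixed, the retailers are independent. Consider one of them, omit its index, and put

$$w_t=hd_t,\qquad \gamma=\min\{1,h_0/h\},\qquad \pi(x)=(1-\gamma)x+\gamma S(x).$$

Suppose the retailer orders a unit in period $x$ for use in period $t$. If $h_0\le h$, the least holding cost of this unit is $h_0(x-S(x))+h(t-x)=h(t-\pi(x))$. If $h_0>h$, the cost is at least $h(t-S(x))=h(t-\pi(x))$, and this is attained by advancing the order to $S(x)$. Hence the minimal cost of the retailer, including the warehouse stock held for it, is

$$f(S)=\min_X\Big\{c|X|+\sum_t w_t\big(t-\pi(X(t))\big)\Big\}. \tag{4}$$

Here the *plan* $X$ must contain a period not later than the first demand, and the sum runs over the periods with $w_t>0$. Problem (1)–(3) consists in minimizing $c_0|S|+\sum_if_i(S)$. The joint replenishment problem is the case in which $\gamma=1$ for all retailers.

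The function $\pi$ is nondecreasing and satisfies $\pi(x)\le x$, with equality on $S$. In particular, adding an order to $X$ never increases the sum in (4). If $S$ contains all periods, (4) is the model of Wagner and Whitin. Its value will be denoted by $f^\circ$, so that $c\le f^\circ\le f(S)$.

A small example shows the main difficulty. Let $\gamma=1$, $c=100$, $h=1$, $d_1=d_{101}=1$ and $d_{102}=2$, with no other demand. Then

$$f(\{1,100\})=205,\qquad f(\{1,101\})=202,\qquad f(\{1,102\})=300.$$

Delaying the second warehouse order by one per cent of the horizon raises the cost by almost one half. Advancing it may be equally harmful to another retailer with a large demand in that period. Thus the calendar cannot simply be rounded to a coarse grid.

## 3. Splitting of the horizon

From now on $q\ge22$ is a fixed integer. In this section and the next, one retailer is considered.

A *segment* is a triple of periods $a\le e\le b$. It is responsible for the demand of the periods $e,\dots,b$, and it receives a free order in period $a$, called its *anchor*. With $X^a=X\cup\{a\}$ its cost is

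$$g(S)=\min_{X\subseteq(a,b]}\Big\{c|X|+\sum_{t=e}^bw_t\big(t-\pi(X^a(t))\big)\Big\}. \tag{5}$$

Let $g^\circ\le g(S)$ be the value of (5) when $S$ contains all periods.

The horizon will be split into segments from left to right. In the first segment, $a=e$ is the first period with positive demand. Suppose that $a$ and $e$ have been chosen, with $w_e>0$. For real $z\ge e$ put

$$M(z)=\sum_{e\le t\le z}w_t,\qquad P(z)=\sum_{e\le t\le z}w_t(z-t),$$

where $w_t=0$ for $t>T$. The function $P$ is continuous and increases strictly from 0 to infinity, with slope $M$. For $l=0,\dots,4q^3+1$ define $z_l$ by

$$P(z_l)=P_l:=q(2q+1)^lc,$$

and let $M_l=M(z_l)$ and $D_l=P_l/M_l$. For $l\ge1$,

$$z_l-z_{l-1}\ge(P_l-P_{l-1})/M_l\ge D_l/2. \tag{6}$$

An index $l$ with $1\le l\le4q^3$ is called *quiet* if

$$D_l(M_{l+1}-M_l)\le c/q^2. \tag{7}$$

In that case $M_{l+1}\le2M_l$, and therefore

$$z_{l+1}-z_l\ge(P_{l+1}-P_l)/M_{l+1}\ge qD_l. \tag{8}$$

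The end $b$ of the segment is the smallest of the following numbers: $T$, the numbers $\lfloor z_l\rfloor$ with $l$ quiet, and the first period $b'$, if there is one, for which the segment $(a,e,b')$ has $g^\circ\ge qc$. If no demand follows $b$, the construction stops. Otherwise there are two cases.

*Paid cut.* If $g^\circ\ge qc$, the next segment has $a=e$ equal to the first period after $b$ with positive demand.

*Quiet cut.* Otherwise $b=\lfloor z_l\rfloor$ for a quiet $l$. The next segment has the anchor $b$ and starts in the first period $e'$ with $\sum_{b<t\le e'}w_t(t-b)>c/q$. The periods strictly between $b$ and $e'$ form a *bridge*. If $e'$ does not exist, the bridge extends to $T$ and the construction stops. The bridge is charged the constant $\sum w_t(t-b)\le c/q$, summed over its periods.

Let $\alpha$ be $c$ plus the charges of all bridges, and let $g_1,\dots,g_m$ be the costs of the segments. The construction takes polynomial time and does not depend on $S$. Put $K=q(2q+1)^{4q^3+1}$.

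**Theorem 1.** *The segments have the following properties.*

(i) *Their number satisfies $m\le3qf^\circ/c$.*

(ii) *Every segment satisfies $g^\circ\le2qc$ and $\sum_{t=e}^bw_t(b-t)\le Kc$.*

(iii) *For every calendar $S$, the value $F(S)=\alpha+\sum_jg_j(S)$ satisfies*

$$(1-21/q)f(S)\le F(S)\le(1+1/q)f(S).$$

**Proof.** The ranges $(a,b]$ of different segments are disjoint and do not contain the first anchor. An optimal plan for (4) may be assumed to begin with this anchor. Its part in $(a,b]$ is a plan for the segment, and together with the free anchor it serves each demand of the segment at no greater cost. This observation will be used twice.

(i) Let $Y$ be optimal for $f^\circ$. By the observation, $\sum_jg_j^\circ\le f^\circ$, so there are at most $f^\circ/(qc)$ paid cuts. If a segment follows a quiet cut, then $Y$ either orders in $(a,e]$ or pays more than $c/q$ for the demand in $(a,e]$. There are thus at most $qf^\circ/c$ such segments. Since $f^\circ\ge c$, the bound follows.

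(ii) If $b=e$, then $g^\circ\le c$. Otherwise the segment $(a,e,b-1)$ has value less than $qc$, and an order in $b$ adds only $c$. Hence $g^\circ\le2qc$.

For the second bound it suffices to show that $b\le z_{4q^3+1}$. If this fails, no index is quiet. Take any plan for the segment ending in $\lfloor z_{4q^3+1}\rfloor$, with all periods in the calendar, and let $l<4q^3$ be odd. Either the plan orders in $(z_{l-1},z_{l+1}]$, or every demand in $(z_l,z_{l+1}]$ is held for at least $z_l-z_{l-1}$ periods. By (6) and the failure of (7), the cost in either case is at least $c/(2q^2)$. These $2q^3$ intervals are disjoint, so the plan costs at least $qc$. This contradicts the choice of $b$.

(iii) Let $X$ be optimal for $f(S)$. By the observation, $c+\sum_jg_j(S)$ is at most the set-up cost of $X$ plus its holding cost outside the bridges. If $X$ has no order in a bridge, it pays at least the charge for the demand of that bridge. If it has one, the charge is at most $1/q$ times the cost of this order. Thus $F(S)\le(1+1/q)f(S)$.

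For the other inequality let $X_j$ be optimal for $g_j(S)$, with holding cost $H_j^*$. A plan $X$ for (4) is built as follows. Initially it consists of all $X_j$, the first anchor and the anchors following paid cuts. The segments are then inspected from left to right. Let $H_j$ be the holding cost which the current $X$ causes for the demand of segment $j$ when this segment is reached. If the segment ends in a quiet cut with index $l$ and $H_j\ge P_l$, then its last period $b$ is added to $X$. The final holding cost of segment $j$ is at most $H_j$. An order added in this way costs $c\le H_j/q$, and an anchor following a paid cut costs $c\le g_j(S)/q$.

Consider a quiet cut after segment $j$, and let $x=X(b)$ before a possible addition of $b$. No demand of the segment is served later than $x$. Therefore $H_j\ge M_l(z_l-\pi(x))-P_l$, that is,

$$z_l-\pi(x)\le D_l(1+H_j/P_l). \tag{9}$$

Let $\mu$ be the sum of the $w_t$ over the bridge. The periods up to $z_{l+1}$ contribute at most $c/q^2$ to $\mu D_l$, by (7). The later ones satisfy $t-b\ge qD_l$ by (8), and so they also contribute at most $c/q^2$. By (9) and $P_l\ge qc$, the holding cost of the bridge exceeds its charge by at most

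$$\mu(z_l-\pi(x))\le2c/q^2+2H_j/q^3. \tag{10}$$

Next, every segment satisfies

$$H_j\le(1+2/q)H_j^*+2c/q^2. \tag{11}$$

This is clear if its anchor belongs to $X$. Otherwise it follows a quiet cut at which no order was added, and the right side of (9) for this cut is less than $2D_l$. A demand which $X_j$ leaves to the anchor therefore costs at most $2D_lw_t$ more under $X$. For the periods $t\le z_{l+1}$ these amounts add up to at most $2c/q^2$, by (7). For each later period the amount is at most $2/q$ times the cost counted in $H_j^*$, by (8). This proves (11).

Adding the costs and using (10), then (11) and (i), one obtains

$$
\begin{aligned}
f(S)&\le\alpha+\sum_jc|X_j|+\frac1q\sum_jg_j(S)+\Big(1+\frac2q\Big)\sum_jH_j+\frac{2mc}{q^2}\\
&\le\Big(1+\frac6q\Big)F(S)+\frac{5mc}{q^2}\le\Big(1+\frac6q\Big)F(S)+\frac{15}qf(S).
\end{aligned}
$$

Hence $F(S)\ge(1-21/q)f(S)$. □

## 4. Stability of a segment

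Let $(a,e,b)$ be one of these segments. Its cost will be divided into a part which depends only on pairs of consecutive warehouse orders, and a bounded part which is insensitive to most changes of the calendar.

A *gap* of $S$ is an interval $[s,s')$, where $s<s'$ are consecutive elements of $S\cup\{T+1\}$. Its cost is $\gamma\sum w_t(t-s)$, summed over the periods of the gap which lie in $[e,b]$. For $l=1,\dots,q$ let

$$B_l=10q(6q^2)^{l-1}c,$$

and let $G_l(S)$ be the sum of those gap costs which are at least $B_l/(6q)$. Put $B=B_q$ and

$$G(S)=\frac1q\sum_lG_l(S),\qquad u(v)=\frac1q\sum_l\min\{v,B_l\}.$$

The function $u$ is nondecreasing, has slope at most 1, is bounded by $B$ and is constant for $v\ge B$.

**Lemma 1.** *Every optimal plan for $g(S)$ has at most $5q$ orders, and*

$$g(S)\le u(g(S))+G(S)\le(1+2/q)g(S).$$

**Proof.** Since $t-\pi(X^a(t))\ge t-\pi(t)=\gamma(t-S(t))$, the holding cost of any plan is at least the sum of all gap costs.

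Let $Y$ be optimal for $g^\circ$. By Theorem 1(ii), $|Y^a|\le3q$. Form $X$ by adding to $Y$, for each $y\in Y^a$, the first element of $S$ in $(y,b]$, if there is one. Let $t\in[e,b]$ and $y=Y^a(t)$. If $S$ meets $(y,t]$, then $\pi(X^a(t))\ge y$. Otherwise $t$ and $y$ lie in the same gap and $\pi(X^a(t))\ge y-\gamma(t-S(t))$. As $2g^\circ+c\le5qc$, it follows that

$$g(S)\le5qc+\text{the costs of at most }3q\text{ gaps}. \tag{12}$$

Comparison with the first sentence of the proof shows that an optimal plan has set-up cost at most $5qc$.

Write $g=g(S)$ and $E_l=\min\{g,B_l\}+G_l(S)$. By (12), $g\le5qc+B_l/2+G_l(S)\le B_l+G_l(S)$, and so $E_l\ge g$. Also $G_l(S)\le g$, and so $E_l\le2g$. If $g<B_l/(6q)$, then $E_l=g$. If $g\ge qB_l$, then $E_l\le(1+1/q)g$. The intervals $[B_l/(6q),qB_l)$ are disjoint, so at most one index falls under neither case.  Averaging over $l$ completes the proof. □

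It remains to estimate $u(g(S))$. Let $Q=q^2K$. A *dyadic interval* is a set of periods of the form $\{k2^j+1,\dots,(k+1)2^j\}$. Such an interval $J$ is *remote* from $b$ if it is a single period not exceeding $b$, or if $b-\max J\ge Q|J|$. The maximal remote dyadic intervals partition $[1,b]$ and are called the *cells* of the segment. Every cell $J$ satisfies

$$x-\min J\le(b-x)/Q\quad(x\in J),\qquad b-\max J<3Q|J|. \tag{13}$$

The second inequality holds because the dyadic interval of double length containing $J$ is not remote. Moreover, a cell to the left of $J$ is at least as long as $J$. Indeed, if it were shorter, the dyadic interval of double length containing it would lie to the left of $J$ and would be remote as well.

A cell is *occupied* if it meets $S$. Let $\hat r(x)$ be the first period of the cell containing $S(x)$. This function is nondecreasing. For any function $r$, let $g[r]$ denote the value of (5) with $\pi(x)$ replaced by $(1-\gamma)x+\gamma r(x)$.

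The value $\hat r(x)$ depends not only on the occupied cells, but also on whether the first warehouse order in the cell of $x$ comes after $x$. The example of Section 2 shows that this can matter. It will now be shown that it matters for only a bounded number of periods $x$.

Let $\delta=c/(6q^3)$. For $a\le x\le b$, $v\le x$ and $x\le x'\le b+1$ put

$$A(x,v,x')=\sum_{\max\{e,x\}\le t<x'}w_t\big(t-(1-\gamma)x-\gamma v\big).$$

For an integer $n\ge0$ let $\tau(x,v,n)$ be the largest $x'\in[x,b+1]$ with $A(x,v,x')\le n\delta$.

The *probes* of the segment are defined recursively. The anchor is a probe of order 0. Let $x$ be a probe of order $k<5q$. Let $v$ be the first period either of the cell containing $x$ or of the last occupied cell to the left of that cell, and let $0\le n\le B/\delta$. Then $\tau(x,v,n)$ is a probe of order $k+1$, provided that it does not exceed $b$.

Two properties are immediate. The number of probes is at most

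$$\Gamma=(2B/\delta+3)^{5q},$$

which depends only on $q$. Since $\tau(x,v,n)\ge x$, *the probes in a cell are determined by which cells to its left are occupied.*

**Lemma 2.** *Let $r\le\hat r$ on $[1,b]$. Then $u(g[r])\ge u(g(S))$. If $r=\hat r$ at all probes, then*

$$u(g[r])\le u(g(S))+g(S)/q+2c/q^2.$$

**Proof.** The first claim follows from $r(x)\le S(x)$.

Let $x_1<\dots<x_k$ be an optimal plan for $g(S)$, so that $k\le5q$. Put $x_0=a$ and $x_{k+1}=b+1$. With $\hat r$ in place of $S(\cdot)$ this plan costs

$$V=ck+\sum_{l=0}^kA(x_l,\hat r(x_l),x_{l+1}).$$

If the order $x$ serves period $t$, then by (13)

$$\gamma\big(S(x)-\hat r(x)\big)\le\frac{\gamma(b-S(x))}Q\le\frac{b-\pi(x)}Q=\frac{(b-t)+(t-\pi(x))}Q .$$

Multiplying by $w_t$, summing and using Theorem 1(ii) gives

$$V\le g(S)+g(S)/Q+c/q^2. \tag{14}$$

If $V\ge B$, then $u(g[r])\le u(V)$, and the claim follows from (14).

Let $V<B$ and put $n_l=\lceil A(x_l,\hat r(x_l),x_{l+1})/\delta\rceil$. Then $n_l\le B/\delta$, since $B/\delta$ is an integer. Define $y_0=a$ and

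$$y_{l+1}=\tau(y_l,\hat r(y_l),n_l)$$

as long as $y_l\le b$ and $l\le k$. By induction, $y_l\ge x_l$. Indeed, the step is trivial if $y_l\ge x_{l+1}$. Otherwise

$$A(y_l,\hat r(y_l),x_{l+1})\le A(x_l,\hat r(x_l),x_{l+1})\le n_l\delta,$$

because the left sum has no additional terms and its terms are not larger. Hence $y_{l+1}\ge x_{l+1}$.

The sequence therefore reaches $b+1$ after at most $k+1$ steps. Its earlier members are probes, because $\hat r(y_l)$ is always one of the two admissible values of $v$. Thus $r=\hat r$ at these members. Those which lie in $(a,b]$ form a plan with at most $k$ orders, and so

$$g[r]\le ck+\delta\sum_ln_l\le V+(5q+1)\delta\le V+c/q^2.$$

Together with (14) this proves the lemma. □

## 5. The approximation scheme

Now the segments of all retailers are considered together. Each has its own $c$, $B$, $u$, $G$, cells and probes. The numbers $Q$, $\Gamma$ and $B/c$ are common to all of them. Put $R=q^2\Gamma B/c$.

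Fix a calendar $S$ and a dyadic interval $J\subseteq[1,T]$. Every segment which has $J$ as a cell places its set-up cost $c$ as a weight on each of its probes in $J$. Let $W_J$ be the total weight. The *marks* of $J$ are its two end periods and, for $k=1,\dots,R$, the first period of $J$ at which the weight accumulated from the left reaches $kW_J/R$. There are at most $R+2$ marks. The weight strictly between two consecutive marks is at most $W_J/R$.

If $J$ meets $S$, let $\varphi(J)$ be the first mark which is not earlier than $\min(S\cap J)$. For each segment let $\tilde r(x)$ be the first period of its last occupied cell $J$ with $\varphi(J)\le x$. Such a cell exists, because period 1 belongs to $S$ and is a mark of the first cell. Clearly $\tilde r\le\hat r$, and the two functions differ at $x$ only if

$$\min(S\cap J)\le x<\varphi(J) \tag{15}$$

for the cell $J$ containing $x$. Define

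$$\Phi(S)=\sum_{i=1}^N\alpha_i+\sum_{\text{segments}}\big(u(g[\tilde r])+G(S)\big). \tag{16}$$

**Theorem 2.** *For every calendar $S$,*

$$(1-21/q)\sum_if_i(S)\le\Phi(S)\le(1+14/q)\sum_if_i(S).$$

**Proof.** The left inequality follows from Theorem 1(iii), Lemma 1 and the first claim of Lemma 2.

Call a segment *spoiled* if one of its probes satisfies (15). The periods satisfying (15) lie strictly between two consecutive marks of $J$. Therefore

$$\sum_{\text{spoiled}}c\le\sum_J\frac{W_J}R\le\frac\Gamma R\sum_{\text{segments}}c .$$

By the choice of $R$, the sum of $B$ over the spoiled segments is at most $q^{-2}\sum_{\text{segments}}c$. For a spoiled segment $u(g[\tilde r])\le B$, and for every other segment the second claim of Lemma 2 applies. With Lemma 1 this gives

$$\Phi(S)\le\Big(1+\frac3q\Big)\sum_iF_i(S)+\frac3{q^2}\sum_{\text{segments}}c .$$

By Theorem 1, the first term is at most $(1+5/q)\sum_if_i(S)$ and the second is at most $(9/q)\sum_if_i^\circ$. □

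The function $\Phi$ can be minimized exactly. The *state* of a calendar $S$ in period $t$ consists of the following data:

(a) the period $S(t)$ and the number of elements of $S$ up to $t$;

(b) for each dyadic $J\subseteq[1,T]$ with $\min J\le t<\max J+6Q|J|$, whether $J$ meets $S\cap[1,t]$;

(c) for each interval of (b) which meets $S\cap[1,t]$ and satisfies $t<\max J+3Q|J|$, the mark $\varphi(J)$.

**Lemma 3.** *There are at most $T^{O(Q\log R)}$ states in each period. The state in period $t+1$ is determined by the state in period $t$ and by whether $t+1\in S$. For a segment ending in $b$, the value $g[\tilde r]$ is determined by the state in period $b$.*

**Proof.** Let $\min J\le t<\max J+3Q|J|$. The marks of $J$ depend on $S$ only through the occupation of cells $J'$ to the left of $J$, in segments which have $J$ as a cell. Let $b$ be the end of such a segment. Then $b\ge\max J$ and $|J'|\ge|J|$, so by (13)

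$$t-\max J'=(t-b)+(b-\max J')<3Q|J|+3Q|J'|\le6Q|J'|.$$

Thus $J'$ is listed in (b), and it lies entirely before $t$. Consequently the data (b) determine the marks of $J$.

At most $6Q+1$ intervals of each length are listed. Once (b) is known, each entry of (c) has at most $R+2$ possible values. The number of states is therefore at most

$$T^2\,(2R+4)^{(6Q+1)(1+\log_2T)}.$$

Every interval listed in period $t+1$ either was listed in period $t$ or begins in $t+1$, and the same holds for the shorter range in (c). So (a) and (b) can be updated. An old entry of (c) does not change. A new entry arises only if $t+1=\min(S\cap J)$, and it is found from the marks of $J$, which are known.

Finally, by (13) the state in period $b$ lists all cells of a segment ending in $b$, together with the marks $\varphi(J)$ of the occupied ones. It therefore determines $\tilde r$. □

**Algorithm**

1. Put $q=21+\lceil35/\varepsilon\rceil$ and construct the segments of all retailers.
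2. Starting with $1\in S$, generate the states of the periods $1,\dots,T$. Join each state of a period $t<T$ by two arcs to its successors for $t+1\in S$ and $t+1\notin S$.
3. On an arc with $t+1\in S$, charge the contribution of the gap $[S(t),t+1)$ to all terms $G$ in (16). Charge the last gap to the state of period $T$. To each state of period $b$, charge $u(g[\tilde r])$ for all segments ending in $b$.
4. For $k=1,\dots,T$, find a cheapest path to a state of period $T$ with $k$ orders.

Output the calendars $S_1,\dots,S_T$ of these paths.

**Theorem 3.** *Let $0<\varepsilon\le1$. The algorithm uses $O(NT^\kappa)$ arithmetic operations, where $\kappa=2^{O(\varepsilon^{-3}\log(2/\varepsilon))}$. For every $k$,*

$$\sum_if_i(S_k)\le(1+\varepsilon)\min_{|S|=k}\sum_if_i(S).$$

*Hence model* (1)–(3) *and the joint replenishment problem, with constant costs and arbitrary demand, have a polynomial time approximation scheme.*

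**Proof.** By Lemma 3 the paths correspond to the calendars, and the cost of a path is $\Phi(S)-\sum_i\alpha_i$. So $S_k$ minimizes $\Phi$ among the calendars with $k$ elements. By Theorem 2 the loss is at most the factor

$$\frac{1+14/q}{1-21/q}=1+\frac{35}{q-21}\le1+\varepsilon .$$

The calendar $S_k$ with the least value of $c_0k+\sum_if_i(S_k)$ is then within the same factor of the optimum.

There are at most $NT$ segments. For each arc, the probes, marks and charges are computed in time linear in $N$ and polynomial in $T$ and $R$. In particular, $g[\tilde r]$ and the final plans (4) are found by the recursion of Wagner and Whitin. For rational data all numbers have polynomial length. The bound on $\kappa$ follows from $Q=2^{O(q^3\log q)}$ and $\log R=O(q^2\log q)$. □

**Corollary.** *Let $\varepsilon$ be fixed.*

(i) *The half-line $c_0>0$ can be divided in polynomial time into at most $T$ intervals, each with one solution that is within a factor $1+\varepsilon$ of the optimum on the whole interval.*

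(ii) *The approximation scheme also exists if the warehouse set-up cost depends on the period, all other costs being constant.*

**Proof.** The algorithm does not use $c_0$, so (i) follows by taking the lower envelope of the lines $c_0k+\sum_if_i(S_k)$. For (ii), keep the initial periods without demand. Try each period up to the first demand as the first warehouse order and call it period 1. Add the warehouse set-up costs to the arcs and apply Theorem 2, whose proof does not need any demand in period 1. □

## 6. Systems with three levels

Let a plant now supply depots, which supply retailers. The plant may also supply retailers directly. Every facility other than the plant has exactly one supplier. The costs and stock balances are formed as in (1)–(3).

**Theorem 4.** *There is an $\varepsilon_0>0$ such that it is NP-hard to approximate the three-level problem with constant costs within a factor $1+\varepsilon_0$. This holds even if all holding costs equal 1 and all data are polynomially bounded integers.*

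**Proof.** It is NP-hard to approximate the minimum size $\nu$ of a vertex cover in a cubic graph within some constant factor greater than 1 [1]. Let such a graph have the vertices $1,\dots,n$, where $n\ge4$. Note that $\nu\ge n/2$. Put

$$\Delta=2500n^2,\qquad W=n\Delta,\qquad L=12nW,$$

$$t_k=1+kL\quad(k=0,1,2),\qquad s_v=1+3L+v\Delta,\qquad T=s_n.$$

The periods in $(s_v-\Delta,s_v]$ form the *window* of $v$.

The plant has set-up cost $10L$. It directly supplies one retailer with set-up cost $L$ and demand $201nL$ in each of the periods $t_0,t_1,t_2,s_1,\dots,s_n$. For each of the $3n$ ordered pairs $(u,v)$ of adjacent vertices there is a depot with set-up cost $5L$. It supplies two retailers with set-up cost $3L$. The first has the demands $1,7,1,W$ in the periods $t_0,t_1,s_u-1,s_u$. The second has the demands $1,4,1,W$ in the periods $t_0,t_2,s_v-1,s_v$. Below, costs are measured in units of $L$.

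As all holding costs are equal, every order can be advanced, from the top of the tree downwards, to the last order of its supplier without raising the cost. So it may be assumed that a facility orders only when its supplier does. Each unit then costs the time since the last order of its retailer.

Consider such a solution with cost at most $200n$. The plant and its direct retailer must order in $t_0,t_1,t_2$ and in all $s_v$, which costs $11(n+3)$. Let $C$ be the set of vertices $v$ whose window contains a plant order other than $s_v$. These orders cost at least $10|C|$. Put $\xi_v=0$ for $v\in C$ and $\xi_v=1$ otherwise.

Take the depot of $(u,v)$. Each of its retailers orders in $t_0$ and, since $W\Delta>200nL$, in the window of its vertex. The depot orders in $t_0$ and in both windows. These orders cost 27 in total. Any further orders of the three facilities in $(t_0,t_1]$ or $(t_1,t_2]$ can be delayed to $t_1$ or $t_2$, respectively, without loss.

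Suppose the last order of the first retailer up to $t_2$ is in $t_k$. Then its unit demand in $s_u-1$ causes an additional cost of at least $(3-k)\xi_u$. Indeed, a second order after $t_2$ costs 3. Without one, and if $\xi_u=1$, the only order after $t_2$ is in $s_u$, so the unit is held from $t_k$. The same holds for the second retailer. Choosing the best orders of the retailers among those of the depot gives the following lower bounds on the costs beyond 27.

| Depot orders in $\{t_1,t_2\}$ | Depot | First retailer | Second retailer |
|---|---|---|---|
| none | $0$ | $7+3\xi_u$ | $8+3\xi_v$ |
| $t_1$ | $5$ | $3+2\xi_u$ | $7+2\xi_v$ |
| $t_2$ | $5$ | $7+3\xi_u$ | $3+\xi_v$ |
| both | $10$ | $3+2\xi_u$ | $3+\xi_v$ |

The least row sum is $15+2\xi_u+\xi_v+\xi_u\xi_v$. Let $U$ be the number of edges not covered by $C$. Each vertex occurs in three ordered pairs as the first member and in three as the second. Hence the solution costs at least

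$$11(n+3)+10|C|+126n+9(n-|C|)+2U=146n+33+|C|+2U. \tag{17}$$

Conversely, let $C$ be a minimum vertex cover. Let the plant order in $t_0,t_1,t_2$, in all $s_v$, and in $s_v-1$ for $v\in C$. Let the window order of each retailer of a depot be in $s_v-1$ if its vertex $v$ belongs to $C$, and in $s_v$ otherwise. Use the best row of the table for each depot. Each of these $6n$ retailers exceeds its table entry by at most $W/L=n\Delta/L=1/(12n)$. The optimum is therefore at most $146n+33+\nu+1/2\le156n$.

A solution within a factor $1+\varepsilon$ of the optimum, where $\varepsilon\le1/4$, costs at most $200n$. By (17) it yields a set $C$ with

$$|C|+2U\le\nu+1/2+156\varepsilon n\le(1+312\varepsilon)\nu+1/2.$$

Adding one end of each uncovered edge to $C$ gives a vertex cover of at most this size. Graphs of bounded order can be solved exactly, so for sufficiently small $\varepsilon$ the result of [1] applies. □

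Thus, unless P = NP, two is the largest number of levels for which all constant cost distribution trees admit a polynomial time approximation scheme. It remains open whether the degree of the polynomial in Theorem 3 can be made independent of $\varepsilon$.
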